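\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\xbf}{\mathbf x}
\newcommand{\ybf}{\mathbf y}
\newcommand{\zbf}{\mathbf z}
\newcommand{\Ybf}{\mathbf Y}
\newcommand{\Yt}{\widetilde{\mathbf Y}}
\newcommand{\Jp}{J_{\mathrm{pair}}}
\newcommand{\VoI}{\mathrm{VoI}}

\title{A Short Proof of Consistency for Predictive Partition Matching\\
via P\'olya Urn Collisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictive partition matching compresses a dataset so that density-based
partitions simulated from the compressed data resemble those simulated from
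the full data. We give a short, elementary proof of consistency for this
method in the setting of \citet{flores}: i.i.d.\ data, a bounded Lipschitz
kernel on a compact domain, a fixed bandwidth and threshold, exact level-set
components, and finitely many reference points. Our geometric hypothesis is
that the level-set connections among the reference points, under the smoothed
sampling density, do not change near the threshold. When no reference point
lies at the threshold, this follows from core and valley conditions of the
form used by \citet{bariletto}, and it is equivalent to stability of the
reference partition under small uniform perturbations. One second-moment
calculation for the P\'olya urn replaces both Dirichlet process contraction
and conditional concentration of the density estimate. The proof also gives
a rate. With $N$ observations, a subsample of size $n$, trajectories of
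length $L$, and $V$ fresh simulations to choose among $G$ transformations
that include the identity, the expected Wasserstein distance between the
partition laws is $O(1/N+1/n+1/L+(\log G)/V)$.
\end{abstract}

\noindent\textbf{Keywords:}
coresets; density-based clustering; level sets; P\'olya urn;
variation of information.

\section{Introduction}\label{sec:intro}

In density-based clustering, two points belong together when a path through
a region of high density joins them \citep{hartigan}. A random density
therefore gives a random partition, whose law expresses uncertainty about
the clusters. Consistency of such laws is usually deduced from uniform
contraction of the random density, as in \citet{buch}, \citet{bariletto},
and \citet{liwade}.

\citet{flores} asks whether a small subsample can reproduce the partition
law of a large dataset. Densities are simulated by smoothing P\'olya urn
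trajectories, and the subsample is adjusted by an affine map chosen from a
finite list. The main result, Theorem~3 of that paper, says that the two
partition laws merge asymptotically, both before and after the adjustment.
Its proof has four ingredients: contraction of a smoothed Dirichlet process
(DP) posterior, conditional concentration of the kernel density estimate,
a level-set stability argument adapted from \citet{bariletto}, and a
uniform deviation bound for selection.

We give a proof in which the first two ingredients are not needed. Two draws
from an urn started with $m$ observations copy two \emph{different}
observations, except with probability $O(1/m)$. If we average over the data
instead of conditioning on them, those copies are independent samples from
the true distribution. The density estimate thus has mean squared error
$O(1/L+1/m)$, whatever the base measure. No posterior random measure or
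contraction theory \citep[e.g.,][]{camerlenghi} enters. Stability reduces
to a pair of set inclusions, and selection to one use of Jensen's
inequality. The only probability inequalities used are those of Markov and
Jensen and the union bound.

The individual devices are classical. Viewing a resample as a set of weights
independent of the data is standard for exchangeably weighted bootstraps
\citep{lo,praestgaard}. The inclusions are the fixed-level form of the
stability of merge heights \citep{eldridge}. The selection bound is a
finite-class case of the exponential-moment method of PAC-Bayesian analysis
\citep{catoni,alquier}. Our contribution is to show that these few steps
suffice for the whole theorem, and we prove each of them in full.

One limitation concerns the comparison with the original. Its proof, and the
wording of its persistent-core and valley-separation conditions
(Definition~S1), are in a supplement that was not available to us. The
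description above follows the main text. We therefore work under the weakest
hypothesis that makes the reference partition stable under small uniform
perturbations, given that no reference point lies at the threshold. We derive
this hypothesis from the core and valley conditions of \citet{bariletto}.
Our theorem contains the original one provided that Definition~S1 implies
this stability, which is the role the main text assigns to it.

Section~\ref{sec:background} describes the construction,
Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion}
discusses their scope. Complete proofs follow in the Supplementary Material
at the end of this paper.

\section{Background and methodology}\label{sec:background}

We recall the parts of the construction of \citet{flores} that the theorem
uses.

\subsection{Predictive trajectories}

Fix a concentration parameter $\alpha>0$. Given a conditioning sample
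$\Ybf_1,\dots,\Ybf_m\in\mathbb R^d$ and a base probability measure $F_\phi$,
a trajectory of length $L$ is drawn from the urn of \citet{blackwell}:
\begin{equation}\label{eq:urn}
\Yt_j\mid \Ybf_{1:m},\Yt_{1:j-1},\phi\ \sim\
\frac{\alpha F_\phi+\sum_{i=1}^m\delta_{\Ybf_i}+\sum_{k<j}\delta_{\Yt_k}}
{\alpha+m+j-1},\qquad j=1,\dots,L.
\end{equation}
For a kernel $K_h$ with fixed bandwidth $h$, its density estimate is
$\widehat f(\xbf)=L^{-1}\sum_{j=1}^L K_h(\xbf-\Yt_j)$.

A paired simulation draws one $\phi$ and then two conditionally independent
trajectories. The first is conditioned on the full analysis set, of size $N$.
The second is conditioned on a uniform subsample of $n$ of its members, and
an affine map $T$ is applied to it before smoothing. The identity map is
denoted by $I$.

\subsection{Reference partitions and their comparison}

Fix a compact domain $\X\subset\mathbb R^d$, reference points
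$\xbf_1,\dots,\xbf_R\in\X$ with $R\ge2$, and a threshold $\tau$. Write
$\|\cdot\|_\infty$ for the supremum norm on $\X$. For continuous $f$, let
\[
U_t(f)=\{\xbf\in\X:f(\xbf)\ge t\},\qquad
E_t(f)=\{(r,s):\text{a path in $U_t(f)$ joins $\xbf_r$ to $\xbf_s$}\}.
\]
In particular, $(r,r)\in E_t(f)$ exactly when $f(\xbf_r)\ge t$. The partition
$S(f)$ groups the reference points in $U_\tau(f)$ by path component. The
remaining points form either one noise block or separate singletons. Under
both conventions, $S(f)$ is determined by $E_\tau(f)$.\footnote{The set of
$f\in C(\X)$ with $(r,s)\in E_\tau(f)$ is the projection of a closed subset
of $C(\X)\times C([0,1],\X)$. It is therefore analytic, and $S(\widehat f)$
is measurable on a complete probability space.}

A paired simulation yields partitions $S_N$ and $S_n(T)$. They are compared
by the variation of information $\VoI(S,S')=H(S\mid S')+H(S'\mid S)$
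\citep{meila}, with entropies computed for a uniformly chosen reference
point. This vanishes when $S=S'$, and it is at most the joint entropy, hence
at most $\log R$. Put
\[
\Jp(T)=\E\bigl[\VoI(S_N,S_n(T))\mid\text{data and subsample}\bigr],
\]
and let $J_W(T)$ be the $1$-Wasserstein distance, with ground metric $\VoI$,
between the conditional laws of $S_N$ and $S_n(T)$. The pair is a coupling of
these laws, so $J_W(T)\le\Jp(T)$.

\subsection{Selecting the transformation}

A fitting stage, whose details do not matter here, proposes a finite set
$\mathcal A$ of affine maps. Let $\widehat J(T)$ be the average of
$\VoI(S_N,S_n(T))$ over $V$ fresh paired simulations. The selected map
$\widehat T$ minimizes $\widehat J$ over $\mathcal A$.

\section{Theoretical analysis}\label{sec:theory}

The reference points are fixed throughout. Unless conditioning is shown,
probabilities and expectations average over both the data and the
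simulations. We use three conditions.

\medskip
\noindent\textbf{(B1) Sampling and kernel.}
Each conditioning sample is i.i.d.\ from a probability measure $P_0$ on
$\mathbb R^d$. The parameter $\phi$ may depend on all the data in any way.
There are constants $B,M>0$ such that
\[
|K_h(\xbf-\ybf)|\le B,\qquad
|K_h(\xbf-\ybf)-K_h(\xbf'-\ybf)|\le M\|\xbf-\xbf'\|
\]
for all $\xbf,\xbf'\in\X$ and $\ybf\in\mathbb R^d$. We write $g_0=K_h*P_0$
and $S_0=S(g_0)$.

\medskip
\noindent\textbf{(B2) Gap at the threshold.}
There is $\eta>0$ with $E_{\tau+\eta}(g_0)=E_{\tau-\eta}(g_0)$.

\medskip
\noindent\textbf{(B3) Fresh selection.}
Given the data, the subsample, and the fitting stage, the set $\mathcal A$ is
fixed, has $G$ elements, and contains $I$, and the $V$ selection pairs are
independent copies of the paired simulation.

\medskip
Condition (B1) corresponds to (A3) of \citet{flores}. It covers the
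subsample, since distinct members of an i.i.d.\ sample, chosen independently
of their values, are again i.i.d. Condition (B3) is the nonasymptotic part
of (A5). Condition (B2) replaces the geometric part of (A4), and
Proposition~\ref{prop:stability} relates the two.

\subsection{Control of the predictive density}

The first proposition compares the estimate directly with $g_0$.

\begin{proposition}[Urn density estimate]\label{prop:urn}
Under \textup{(B1)}, for every $\eta>0$ there is a constant $C_\eta$,
depending only on $\eta,\alpha,B,M$ and $\X$, such that for all $m,L\ge1$,
\[
\Pr\bigl(\|\widehat f-g_0\|_\infty>\eta\bigr)
\le C_\eta\Bigl(\frac1L+\frac1m\Bigr).
\]
\end{proposition}

The bound accounts at once for the randomness of the data, of the base
measure, and of the trajectory. It needs no moment conditions on $P_0$ or
$F_\phi$ and no relation between $m$ and $L$.

\subsection{Control of the selection step}

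Since the loss of the identity will tend to zero, it is enough to match that
loss up to a constant factor.

\begin{proposition}[Selection in expectation]\label{prop:selection}
Under \textup{(B3)}, conditionally on the data, the subsample, and the
fitting stage,
\[
\E\,\Jp(\widehat T)\le 2\Jp(I)+\frac{2\log R\,\log G}{V}.
\]
\end{proposition}

Accepting the factor $2$ gives a remainder of order $(\log G)/V$ in place of
its square root. This trade is familiar from nonexact oracle inequalities
\citep{lecue}.

\subsection{Stability and consistency of the partitions}

We say that $g_0$ has \emph{persistent cores} if, for each path component $Q$
of $U_\tau(g_0)$, the set $Q\cap U_{\tau+\eta}(g_0)$ is path-connected for
all sufficiently small $\eta>0$. It has \emph{valley separation} if, for any
two distinct components, there is $\delta>0$ such that every path in $\X$
between them contains a point where $g_0\le\tau-\delta$. These are parts (c)
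and (b) of Assumption~1 of \citet{bariletto}, without the requirements that
the cores be nonempty and the constants be uniform over components.

\begin{proposition}[Stability of the reference partition]
\label{prop:stability}
Let $g_0$ be continuous on $\X$.
\begin{enumerate}
\item[(i)] Under \textup{(B2)}, $S(f)=S_0$ for every continuous $f$ with
$\|f-g_0\|_\infty\le\eta$.
\item[(ii)] Suppose $g_0(\xbf_r)\ne\tau$ for all $r$. Then \textup{(B2)} holds
if $g_0$ has persistent cores and valley separation. It also holds if
$S(f)=S_0$ for all continuous $f$ in some uniform neighborhood of $g_0$.
\item[(iii)] Condition \textup{(B2)} holds for all but at most $R(R+1)/2$
values of $\tau$.
\end{enumerate}
\end{proposition}

Condition (A4) of \citet{flores} includes $g_0(\xbf_r)\ne\tau$. By (i) and
(ii), (B2) is then necessary and sufficient for uniform stability of the
reference partition. The three propositions give the main result.

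\begin{theorem}[Consistency of matching and selection]\label{thm:main}
Assume \textup{(B1)} and \textup{(B2)}. With $\eta$ from \textup{(B2)}, put
$\varepsilon=C_\eta(1/N+1/n+2/L)$. Then
\begin{gather}
\Pr(S_N\ne S_0)+\Pr(S_n(I)\ne S_0)\le\varepsilon,\label{eq:partition}\\
\E\,J_W(I)\le\E\,\Jp(I)\le\varepsilon\log R.\label{eq:identity}
\end{gather}
If \textup{(B3)} also holds, then
\begin{equation}\label{eq:selected}
\E\,J_W(\widehat T)\le\E\,\Jp(\widehat T)
\le2\Bigl(\varepsilon+\frac{\log G}{V}\Bigr)\log R.
\end{equation}
In particular, along any sequence with $N_u,n_u,L_u\to\infty$, both reference
partitions converge in probability to $S_0$, and
$\Jp(I)\xrightarrow{\Pr}0$ and $J_W(I)\xrightarrow{\Pr}0$. If in addition
\textup{(B3)} holds and $(\log G_u)/V_u\to0$, then
$J_W(\widehat T_u)\xrightarrow{\Pr}0$.
\end{theorem}

The last two sentences are the conclusions of Theorem~3 of \citet{flores}.
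By Proposition~\ref{prop:stability}(ii), they hold under persistent cores and
valley separation when no reference point lies at the threshold. By (iii),
they hold with no geometric assumption at all outside a finite set of
thresholds.

\section{Discussion}\label{sec:discussion}

Every quantity in the theorem is bounded and nonnegative, so it suffices to
show that its mean tends to zero. This is why we may average over the data
from the start, and why a calculation for two urn draws can replace separate
analyses of the posterior and of sampling from it. The same calculation
explains why calibrating the base measure on the data is harmless: a given
draw originates from that measure with probability only $\alpha/(\alpha+m)$.

Like the original theorem, ours concerns exact level sets of the smoothed
density at a fixed bandwidth and threshold. It does not cover graph
approximations or resolutions calibrated from the data. The rates are not
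claimed to be sharp, and $C_\eta$ involves a covering number of $\X$ that can
be very large in high dimension. We do not reprove Propositions~1 and~2 of
\citet{flores}, which have their own uses but are not needed for consistency.

\section*{Supplementary Material}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

\subsection*{S1\quad Proof of Proposition~\ref{prop:urn}}

Generate each draw by choosing one term of the numerator of \eqref{eq:urn},
with probability proportional to its mass, and sampling from that term. Give
color $0$ to the term $\alpha F_\phi$ and color $i$ to $\delta_{\Ybf_i}$. The
draw $\Yt_j$ and its new term inherit the color $c_j$ of the chosen term. The
colors are independent of the data and of $\phi$, and $\Yt_j=\Ybf_{c_j}$
whenever $c_j\ne0$.

A color sequence in which color $i$ occurs $k_i$ times has probability
\[
\frac{\alpha(\alpha+1)\cdots(\alpha+k_0-1)\;k_1!\cdots k_m!}
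{(\alpha+m)(\alpha+m+1)\cdots(\alpha+m+L-1)},
\]
so the colors are exchangeable. Hence, for $j\ne k$, we may compute with the
first two draws:
\begin{equation}\label{eq:collision}
\Pr(c_j,c_k\text{ are distinct and nonzero})
=\frac{m}{\alpha+m}\cdot\frac{m-1}{\alpha+m+1}
\ge1-\frac{2(\alpha+1)}{m}.
\end{equation}

Fix $\xbf\in\X$ and put $\psi(\ybf)=K_h(\xbf-\ybf)-g_0(\xbf)$, so that
$|\psi|\le2B$ and $\int\psi\,\mathrm dP_0=0$. Condition on the colors. On the
event in \eqref{eq:collision}, $\Yt_j$ and $\Yt_k$ are independent with law
$P_0$, so $\psi(\Yt_j)\psi(\Yt_k)$ has conditional mean zero. Off that event,
or when $j=k$, the product is at most $4B^2$. Therefore
\begin{equation}\label{eq:mse}
\E\bigl\{\widehat f(\xbf)-g_0(\xbf)\bigr\}^2
=\frac1{L^2}\sum_{j,k}\E\,\psi(\Yt_j)\psi(\Yt_k)
\le4B^2\Bigl(\frac1L+\frac{2(\alpha+1)}m\Bigr).
\end{equation}

Choose a finite $Z\subset\X$ such that every point of $\X$ is within
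$\eta/(4M)$ of $Z$. The function $\widehat f-g_0$ is $2M$-Lipschitz, so
$\|\widehat f-g_0\|_\infty>\eta$ forces
$|\widehat f(\zbf)-g_0(\zbf)|>\eta/2$ for some $\zbf\in Z$. Markov's
inequality with \eqref{eq:mse}, summed over $Z$, gives the claim with
$C_\eta=32(\alpha+1)B^2|Z|/\eta^2$.\qed

\subsection*{S2\quad Proof of Proposition~\ref{prop:selection}}

All expectations here are conditional as in the statement. Put $b=\log R$.
For fixed $T$, the loss $\ell$ of one selection pair lies in $[0,b]$ and has
mean $\Jp(T)$. Since $e^{-x}\le1-x/2$ on $[0,1]$,
\[
\E\,e^{-\ell/b}\le1-\frac{\Jp(T)}{2b}\le e^{-\Jp(T)/(2b)}.
\]
The $V$ pairs are independent, so
$D(T)=(V/b)\{\Jp(T)/2-\widehat J(T)\}$ satisfies $\E\,e^{D(T)}\le1$. By
Jensen's inequality,
\[
\E\,D(\widehat T)\le\log\E\,e^{D(\widehat T)}
\le\log\sum_{T\in\mathcal A}\E\,e^{D(T)}\le\log G.
\]
Rearrange, and use
$\E\,\widehat J(\widehat T)\le\E\,\widehat J(I)=\Jp(I)$.\qed

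\subsection*{S3\quad Proof of Proposition~\ref{prop:stability}}

(i) If $\|f-g_0\|_\infty\le\eta$, then
$U_{\tau+\eta}(g_0)\subseteq U_\tau(f)\subseteq U_{\tau-\eta}(g_0)$, and so
\[
E_{\tau+\eta}(g_0)\subseteq E_\tau(f)\subseteq E_{\tau-\eta}(g_0).
\]
The outer sets are equal. Thus $E_\tau(f)$, and with it $S(f)$, is the same
for all such $f$, including $f=g_0$.

(ii) Take $0<\eta<\min_r|g_0(\xbf_r)-\tau|$. Then $U_{\tau-\eta}(g_0)$ and
$U_{\tau+\eta}(g_0)$ contain the same reference points.

Assume persistent cores and valley separation. Finitely many components of
$U_\tau(g_0)$ contain a reference point. Decrease $\eta$ until their cores
are path-connected and $\eta<\delta$ for every pair of them. If
$(r,s)\in E_{\tau-\eta}(g_0)$, valley separation puts $\xbf_r$ and $\xbf_s$
in the same component $Q$. Both lie in the path-connected set
$Q\cap U_{\tau+\eta}(g_0)$, so $(r,s)\in E_{\tau+\eta}(g_0)$. The reverse
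inclusion always holds, which proves (B2).

Assume instead that $S$ is constant near $g_0$, and decrease $\eta$ until
$S(g_0-\eta)=S(g_0+\eta)$. The same reference points reach the threshold for
these two functions, and two such points share a block exactly when they are
joined in the level set. Hence $E_\tau(g_0-\eta)=E_\tau(g_0+\eta)$, which
is (B2).

(iii) For each $r\le s$, the set $\{t:(r,s)\in E_t(g_0)\}$ is empty or a
half-line unbounded below. Condition (B2) holds whenever $\tau$ is not the
endpoint of one of these at most $R(R+1)/2$ half-lines.\qed

\subsection*{S4\quad Proof of Theorem~\ref{thm:main}}

By Proposition~\ref{prop:stability}(i), $S(\widehat f)\ne S_0$ requires
$\|\widehat f-g_0\|_\infty>\eta$. Proposition~\ref{prop:urn}, applied with
$m=N$ and with $m=n$, gives \eqref{eq:partition}. The loss
$\VoI(S_N,S_n(I))$ is zero when both partitions equal $S_0$ and is always at
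most $\log R$. Together with $J_W\le\Jp$, this gives \eqref{eq:identity}.
Averaging Proposition~\ref{prop:selection} and inserting \eqref{eq:identity}
gives \eqref{eq:selected}.

The limits follow from Markov's inequality. The same inequality shows that
the probabilities of $\{S_N\ne S_0\}$ and $\{S_n(I)\ne S_0\}$, conditional on
the data and the subsample, tend to zero in probability.\qed

\end{document}
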